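\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{rque}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\V}{\mathrm{Var}}
\newcommand{\MSE}{\mathrm{MSE}}
\newcommand{\eps}{\varepsilon}

\title{The Optimal Mean Squared Error of Bagging\\ with Coupled Bootstrap Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An estimator averaged over $N$ independent bootstrap samples has Mean Squared Error (MSE) equal to $G+F/N$, where $G$ is the MSE of infinite bagging. We study how far this can be lowered when the bags may depend on each other, while each remains an exact bootstrap sample. First, we show that on the linear part of $F$, for bags of full size $n$, the best possible factor is asymptotic to $2/(eN(N+1)!)$ instead of $1/N$. One coupling, which looks at neither the data nor the estimator, attains this factor and keeps the optimal factor $(1+o(1))/N$ on the rest of $F$. No smoothness is assumed. Second, we consider the unbiased sample variance. Mihelich, Dognin, Shu and Blot showed that independent bagging improves it when the kurtosis exceeds $\frac32$ and $N$ exceeds a multiple of $n$. We prove that with coupled bags $(1+o(1))\log n/\log\log n$ iterations are necessary and sufficient, and we find the sharp threshold.
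\end{abstract}

\section{Introduction}

Bagging \cite{breiman} evaluates an estimator on $N$ bootstrap samples of size $m$, drawn from $n$ observations, and averages the results. Its cost is proportional to $N$, so one would like to approach the accuracy of infinite bagging with few iterations. Mihelich, Dognin, Shu and Blot \cite{mdsb} showed that independent bags give $\MSE=G+F/N$. For the sample variance of a distribution with kurtosis $\kappa$, they deduced that bagging is asymptotically useful when
\begin{equation}\label{old}
\kappa>\frac32\qquad\text{and}\qquad N>\frac{\kappa-1}{2\kappa-3}\,\frac{n^2}{m}.
\end{equation}
So many iterations are needed because the gain from bagging a U-statistic is of order $n^{-2}$ \cite{buja}, while $F$ is of order $n^{-1}$. Other studies of the ensemble size treat convex losses \cite{mattei}, the estimation of the Monte Carlo error \cite{lopes}, and confidence intervals \cite{lam}.

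The use of dependent resamples is an old idea. The balanced bootstrap \cite{dhs,ghjs} uses every observation equally often, as do balanced incomplete U-statistics \cite{blom}. This removes the Monte Carlo error of linear statistics. However, a balanced resample no longer has the bootstrap distribution, so the bias of the bagged estimator changes in a way that depends on the estimator. Antithetic resampling \cite{hall} preserves the distribution of each resample, but it ranks the observations by their influence on the estimator. For real random variables with a given law, minimizing the variance of a sum is part of the theory of complete mixability. Wang and Wang \cite{wang} solve this problem for monotone densities, and Meilijson \cite{meilijson} obtains exponentially small variances for exponential variables. Our problem is multivariate and discrete, and nonlinear functions of the bags must be controlled as well.

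We keep the law of each bag, and hence the bias and the limit $G$, exactly as in \cite{mdsb}. We optimize over all joint laws of the bags that are independent of the data. Our contributions are the following.
\begin{itemize}
\item We prove an explicit lower bound $\eps$ on the factor that multiplies the linear part of $F$. It holds for every coupling, and for $m=n$ it decreases factorially in $N$.
\item We construct a coupling that attains $\eps$ up to a factor $1+1/n$. For every estimator, its excess MSE is also at most $(1+o(1))F/N$. This guarantee is modeled on the one known for Latin hypercube sampling on product spaces \cite{stein,owen}.
\item For the sample variance, we show that the optimal MSE is obtained by replacing $1/N$ with $\eps$ in the expansion of \cite{mdsb}. For $m=n$, the second condition in \eqref{old} becomes
\[
N\,(N+1)!>\frac2e\cdot\frac{\kappa-1}{2\kappa-3}\,n .
\]
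\end{itemize}

Section~\ref{sec2} treats general estimators and Section~\ref{sec3} the sample variance. Section~\ref{sec4} gives numerical values of the optimal factor. The proofs are in the supplementary material that follows the references.

\section{Bagged Estimators: A Few Are Enough}\label{sec2}

\subsection{Notations, Definitions}

We follow the notation of \cite{mdsb}. The sample $L=(X_1,\dots,X_n)$ is i.i.d., with $n\ge2$. The batch size is $m\le n$, and $\lambda=m/n$. Let $\mathcal U$ be the set of maps $u:\{1,\dots,m\}\to\{1,\dots,n\}$, let $U$ be uniform on $\mathcal U$, and write $L_u=(X_{u(1)},\dots,X_{u(m)})$. The only assumption on the estimator $\hat\theta$ of $\theta\in\mathbb R$ is that $\E\,\hat\theta(L_u)^2<\infty$ for all $u$.

A \emph{coupling} is a random vector $B=(U^1,\dots,U^N)$, independent of $L$, such that each $U^j$ is uniform on $\mathcal U$. We set
\[
\tilde\theta(L,B)=\frac1N\sum_{j=1}^N\hat\theta(L_{U^j}),\qquad
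G=\E_L\big(\E_U\hat\theta(L_U)-\theta\big)^2,
\]
and we call $\Delta(B)=\MSE(\tilde\theta(L,B))-G$ the \emph{excess MSE}. It is nonnegative.

Let $W_i(u)=|u^{-1}(i)|$ be the number of copies of $X_i$ in the bag. For fixed $L$, write
\[
\hat\theta(L_u)-\E_U\hat\theta(L_U)=f_1(u)+f_2(u),
\]
where $f_1$ is the orthogonal projection in $L^2(\mathcal U)$ on the span of the functions $W_i-\lambda$. With $F_1=\E f_1(U)^2$ and $F_2=\E f_2(U)^2$, we have
\[
F:=\E_L\V_U\,\hat\theta(L_U)=F_1+F_2 .
\]

Let $S_i=\sum_jW_i(U^j)$. We attach two numbers to a coupling:
\[
\alpha(B)=\frac{\sum_i\V(S_i)}{N^2\lambda(n-1)},\qquad
\gamma(B)=\sup_{g}\frac{\V\big(\frac1N\sum_jg(U^j)\big)}{\V\,g(U)}\le1 ,
\]
where $g$ ranges over the nonconstant real functions on $\mathcal U$. For independent bags, $\alpha=\gamma=1/N$.

Finally, let $\xi$ be binomial with parameters $(m,1/n)$, let $b=\lceil N\lambda\rceil$ and $\tau=b-N\lambda$, and define
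\begin{equation}\label{eps}
\eps=\eps(n,m,N)=\frac{\tau(1-\tau)+N\,\E\big[(\xi-b)_+(\xi-b+1)\big]}{N^2\lambda(1-1/n)} .
\end{equation}
For $m=n$, this is nonincreasing in $N$. For large $n$ and $N\le\sqrt n$, the term $\xi=N+1$ dominates, so that $\eps\asymp1/(N(N+1)!)$ and more precisely
\begin{equation}\label{epsasym}
\eps(n,n,N)=\frac{2}{e\,N\,(N+1)!}\Big(1+O\Big(\frac1N+\frac{N^2}n\Big)\Big).
\end{equation}

\subsection{MSE of Estimators with Coupled Bagging}

The first theorem shows that $\alpha$ and $\gamma$ control the MSE, and bounds both from below.

\begin{thm}\label{lower}
For all $n,m,N$ and every coupling $B$:
\begin{enumerate}
\item every estimator satisfies $\Delta(B)\le\gamma(B)F$ and
\[
\Big|\sqrt{\Delta(B)}-\sqrt{\alpha(B)F_1}\Big|\le\sqrt{\gamma(B)F_2}\,;
\]
\item $\alpha(B)\ge\eps$;
\item $\gamma(B)\ge 1/N-\sqrt2\,(2/e)^m$.
\end{enumerate}
\end{thm}

Our main result is that one coupling attains both lower bounds asymptotically.

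\begin{thm}\label{main}
For every $\lambda_0\in(0,1]$ there is an $N_0$ with the following property. Suppose that $\lambda_0n\le m\le n$, that $N_0\le N\le n^{1/200}$, and that $Nm/n$ is an integer. Then there is a coupling $B^*$, depending only on $(n,m,N)$, with
\[
\alpha(B^*)\le\Big(1+\frac1n\Big)\eps,\qquad \gamma(B^*)\le\frac{1+N^{-1/5}}N .
\]
Consequently, for every estimator and every distribution of the data,
\[
\MSE(\tilde\theta(L,B^*))\le G+(1+N^{-1/5})\min\bigg\{\frac FN,\ \Big(\sqrt{\eps F_1}+\sqrt{F_2/N}\Big)^2\bigg\}.
\]
\end{thm}

For a fixed number of bags, however small, a simpler construction attains $\eps$.

\begin{prop}\label{fixed}
Let $m=n$ and fix $N\ge2$. There is a coupling with $\alpha(B)=\eps+O_N(1/n)$. Hence, for any sequence of estimators with $F_2/F_1\to0$,
\[
\lim_{n\to\infty}\ \min_B\frac{\Delta(B)}F=\eps_N:=\frac1{eN}\sum_{i\ge1}\frac{i(i+1)}{(N+i)!}.
\]
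\end{prop}

To benefit from a gain of order $n^{-2}$, one needs an excess MSE of at most that order. The next result says how many bags this takes.

\begin{cor}\label{smooth}
Let $m=n\to\infty$, and suppose that $F_1\asymp n^{-1}$ and $F_2=O(n^{-2})$. Then
\[
n^2\min_B\Delta(B)\longrightarrow
\begin{cases}
0&\text{if }N(N+1)!/n\to\infty,\\
\infty&\text{if }N(N+1)!/n\to0.
\end{cases}
\]
\end{cor}

The transition is at $N\sim\log n/\log\log n$, whereas for independent bags it is at $N\asymp n$. By the Hoeffding decomposition \cite{hoeffding48}, the hypothesis holds for every nondegenerate U-statistic with a fixed kernel that is square integrable, also when arguments are repeated.

\begin{rque}
The integrality condition in Theorem~\ref{main} is automatic for $m=n$. When it fails, the counts $S_i$ cannot all be equal, and this produces the term $\tau(1-\tau)$ in \eqref{eps}. We do not claim that $\eps$ is attained in that case. We have not optimized $N_0$ or the exponent $1/200$, so the theorem should be read as an asymptotic statement.
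\end{rque}

\subsection{Bagging for Regression}

A regression method gives an estimator $\hat\theta_y$ for each input $y$. Since $B^*$ does not depend on the estimator, the same bags serve for all $y$. Integrating over $y$ and using the Cauchy--Schwarz inequality, the MSE bound of Theorem~\ref{main} holds for the prediction error, with $G$, $F_1$ and $F_2$ replaced by their averages over $y$. This includes discontinuous methods such as regression trees.

\section{Sample Variance Estimator}\label{sec3}

Let $X$ be centered, with variance $\mu_2>0$, fourth moment $\mu_4<\infty$ and kurtosis $\kappa=\mu_4/\mu_2^2$. Let $\hat v$ be the unbiased sample variance and $\tilde v(L,B)$ its bagged version.

\subsection{Optimal MSE of the Sample Variance Estimator with Bagging}

For independent bags, the difference between the two MSEs is $(3\mu_2^2-2\mu_4)/n^2+(\mu_4-\mu_2^2)/(Nm)$ to leading order \cite{mdsb}. The best coupling replaces $1/N$ by $\eps$.

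\begin{thm}\label{var}
Under the hypotheses of Theorem~\ref{main},
\begin{align*}
&\min_B\MSE(\tilde v(L,B))-\MSE(\hat v(L))\\
&\qquad=\frac{3\mu_2^2-2\mu_4}{n^2}+\frac{\eps}{m}(\mu_4-\mu_2^2)+O\Big(\frac1{\sqrt N}\Big(\frac\eps m+\frac1{n^2}\Big)\Big).
\end{align*}
The same expansion holds for $B^*$. The implied constant depends only on $\lambda_0$, $\mu_2$ and $\mu_4$.
\end{thm}

\subsection{Asymptotic Analysis and Comparison of Estimators}

\begin{thm}\label{threshold}
Let $m=n$, and fix $\eta\in(0,1)$ and the law of $X$. For $\kappa>\frac32$, put $c_\kappa=\frac2e\cdot\frac{\kappa-1}{2\kappa-3}$. For all large $n$, the following hold for every $N\ge1$.
\begin{enumerate}
\item If $\kappa>\frac32$ and $N(N+1)!\ge(1+\eta)c_\kappa n$, some coupling gives $\MSE(\tilde v)<\MSE(\hat v)$.
\item If $\kappa>\frac32$ and $N(N+1)!\le(1-\eta)c_\kappa n$, every coupling gives $\MSE(\tilde v)>\MSE(\hat v)$.
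\item If $\kappa<\frac32$, every coupling gives $\MSE(\tilde v)>\MSE(\hat v)$.
\end{enumerate}
\end{thm}

Thus the kurtosis condition in \eqref{old} applies to all couplings, but the need for more than $n/2$ iterations comes from independence. The smallest number of bootstrap samples that can improve $\hat v$ is $(1+o(1))\log n/\log\log n$.

\subsection{Algorithm for Variance Estimation with Few Bags}

Because the threshold is factorial, $N$ can be chosen without estimating $\kappa$.

\begin{algorithm}[h]
\caption{Variance estimation with coupled bags}
\begin{algorithmic}[1]
\State Let $N$ be the least integer with $N(N+1)!\ge n\log n$.
\State Draw $N$ independent bootstrap count vectors.
\State Rearrange the entries of each vector to form the columns of an $n\times N$ matrix with nearly constant row sums (Section~\ref{construction}).
\State Permute the rows uniformly at random, and read each column as a bag.
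\State \textbf{return} the average of $\hat v$ over the $N$ bags.
\end{algorithmic}
\end{algorithm}

By Theorem~\ref{var}, the output has MSE equal to $\MSE(\hat v)-(2\kappa-3)\mu_2^2/n^2+o(n^{-2})$. The cost is $O(n\log^2n)$, against order $n^2$ for the algorithm of \cite{mdsb}. The variance is mainly a test case, since its infinite bagging limit is simply $\frac{n-1}n\hat v$. The same bags give $\Delta=o(n^{-2})$ for all the estimators of Corollary~\ref{smooth}.

\section{Numerical Values}\label{sec4}

The table evaluates the formula of Proposition~\ref{fixed}; no simulation is involved. The last row is the number of independent bags that matches $N$ optimally coupled bags, as $n\to\infty$, when $F_2/F_1\to0$.

\begin{center}
\begin{tabular}{lccccc}
\toprule
$N$&2&3&4&5&6\\
\midrule
$\eps_N$&$0.132$&$0.0190$&$2.57\cdot10^{-3}$&$3.19\cdot10^{-4}$&$3.59\cdot10^{-5}$\\
$1/\eps_N$&$7.57$&$52.7$&$389$&$3.14\cdot10^3$&$2.79\cdot10^4$\\
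\bottomrule
\end{tabular}
\end{center}

\section{Conclusion}

Coupling the bags turns the factor $1/N$ on the linear part of an estimator into a factorially small one, which we have determined. It leaves the law of each bag unchanged and costs asymptotically nothing on the nonlinear part. For the sample variance, the required number of iterations falls from order $n$ to $\log n/\log\log n$. We leave open whether $\min_B\alpha(B)=\eps(n,n,N)$ holds exactly for all $n$ and $N$.

\clearpage
\appendix
\begin{center}\Large Supplementary Material\end{center}

\section{Proof of Theorem \ref{lower}}

\emph{Item 1.} Put $\bar f_k=\frac1N\sum_jf_k(U^j)$ for $k=1,2$. These variables are centered given $L$. Hence $\Delta(B)=\E(\bar f_1+\bar f_2)^2\le\gamma(B)F$ and $\E\bar f_2^2\le\gamma(B)F_2$.

Write $f_1=\sum_ia_i(W_i-\lambda)$ with $\sum_ia_i=0$. The covariance matrix of $W(U)$ is $\lambda(I-J/n)$, where $J$ is the all-ones matrix. So $a=a(L)$ is unique, and $F_1=\lambda\E|a|^2$. Permuting the observations permutes the $a_i$, so $a$ is exchangeable. As its sum is zero,
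\[
\E\,aa^\top=\frac{F_1}{\lambda(n-1)}(I-J/n).
\]
Now $\bar f_1=\frac1N\sum_ia_i(S_i-N\lambda)$, and the vector $(S_i-N\lambda)_i$ has sum zero and is independent of $a$. Therefore $\E\bar f_1^2=\alpha(B)F_1$. The triangle inequality in $L^2$ concludes.

\medskip\noindent\emph{Item 2.} Let
\[
\psi(s)=(s-b)(s-b+1),\qquad\varphi(s)=(s-b)_+(s-b+1).
\]
On the integers, $\psi\ge\varphi$. The function $\varphi$ is convex and vanishes at $0$, so it is superadditive on $[0,\infty)$. For nonnegative integers $w_1,\dots,w_N$ we get
\begin{equation}\label{super}
\psi\Big(\sum_jw_j\Big)\ge\sum_j\varphi(w_j).
\end{equation}
Since $\E S_i=b-\tau$, this gives $\V(S_i)-\tau(1-\tau)=\E\psi(S_i)\ge N\E\varphi(\xi)$, as required.

We call $(w_1,\dots,w_N)$ \emph{tight} if its sum is $b$ or $b-1$, or if it has only one nonzero entry and that entry exceeds $b$. Tight vectors give equality in \eqref{super}. They are a discrete counterpart of the optimal structure in \cite{wang}, where a large value is matched with small ones and the remaining values have constant sum.

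\medskip\noindent\emph{Item 3.} Let the $X_i$ be uniform signs, $\hat\theta(L_u)=\prod_tX_{u(t)}$ and $\theta=0$. Then $\E_L[\hat\theta(L_u)\hat\theta(L_{u'})]$ is $1$ if all the numbers $W_i(u)+W_i(u')$ are even, and is $0$ otherwise. The diagonal terms show that $\MSE(\tilde\theta)\ge1/N$ for every coupling. Also, $G$ is the probability that $2m$ independent uniform draws can be split into equal pairs. By Stirling's formula, $G\le(2m-1)!!\,n^{-m}\le\sqrt2(2/e)^m$. Since $F\le1$, item 1 gives $\gamma(B)\ge\Delta(B)\ge1/N-G$. \qed

\section{Proof of Theorem \ref{main}}

Throughout this section, $b=N\lambda$, the number $N$ is sufficiently large, and $n\ge N^{200}$. Constants depend only on $\lambda_0$. The Frobenius norm is written $\|\cdot\|_F$. We use McDiarmid's inequality \cite{mcdiarmid}: if a function of at most $n$ independent variables changes by at most $c$ when one variable changes, it deviates from its mean by more than $t$ with probability at most $2\exp(-2t^2/(nc^2))$.

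We first build a matrix with tight rows, which gives the bound on $\alpha$. We then estimate the joint histograms of pairs of columns, and use a spectral lemma to deduce the bound on $\gamma$.

\subsection{The construction}\label{construction}

Let $p_k=\Prob(\xi=k)$. The numbers $p_0,p_1,p_2$ are bounded below by a positive constant. We also have $\Prob(\xi\ge k)\le1/k!$, and $p_{k+1}\le p_k/(k+1)$ for $k\ge1$. Let $\ell$ be the least integer with $\Prob(\xi>\ell)\le N^{-10}$. It follows that
\[
2\le\ell=O(\log N),\qquad p_k\ge\tfrac12N^{-10}\ \ (k\le\ell),\qquad\E(\xi-\ell)_+\le2N^{-10}.
\]
In particular $\ell<b$. Set
\[
K=\lceil n^{1/100}\rceil,\qquad R=\lceil4nN^{-9}\rceil,\qquad n_0=n-R,\qquad\omega=n^{2/3}\le nN^{-66},
\]
and
\[
q_k=\frac{np_k-2\omega}{n_0}\ \ (2\le k\le\ell),\qquad q_1=\lambda-\sum_{k=2}^\ell kq_k,\qquad q_0=1-\sum_{k=1}^\ell q_k.
\]
The preceding bounds give
\begin{equation}\label{qp}
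q_k=p_k\big(1+O(N^{-9})\big)\qquad(0\le k\le\ell).
\end{equation}

\paragraph{Model rows.} For $2\le k\le\ell$, draw independent variables $c_k\in\{\lfloor Nq_k\rfloor,\lceil Nq_k\rceil\}$ with mean $Nq_k$. Put $c_1=b-\sum_{k\ge2}kc_k$ and $c_0=N-\sum_{k\ge1}c_k$. For all $k\le\ell$ we have $\E c_k=Nq_k$ and $|c_k-Nq_k|\le\ell^2$. So $c_0$ and $c_1$ are at least a positive constant times $N$.

A \emph{model row} $Y=(Y_1,\dots,Y_N)$ consists of $c_k$ copies of each $k$, in uniformly random order. Its sum is $b$, and each entry has law $q$. Let $\pi_{kk'}=\Prob(Y_1=k,Y_2=k')$. Then $\pi_{10}$ is bounded below by a positive constant.

\paragraph{The good event.} Draw $N$ independent copies $V^1,\dots,V^N$ of the count vector $W(U)$. Let $h^j_k$ be the number of entries of $V^j$ equal to $k$. Independently, draw $n_0$ independent model rows. Let $\mathcal G$ be the event that, for all $j\ne j'$ and all $k,k'\le\ell$:
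\begin{enumerate}
\item[(a)] $\max_iV^j_i<K$, \ $\sum_i(V_i^j-\ell)_+\le3nN^{-10}$, \ and $|h^j_k-np_k|\le\omega$;
\item[(b)] the number of model rows with $k$ in column $j$ is within $\omega$ of $n_0q_k$, and the number with $(k,k')$ in columns $(j,j')$ is within $\omega$ of $n_0\pi_{kk'}$.
\end{enumerate}
A union bound for the maxima, and McDiarmid's inequality with $c\le2$ for the other conditions, give
\begin{equation}\label{fail}
\Prob(\mathcal G^c)\le\frac{nN}{K!}+O(N^2\ell^2)\,e^{-n^{1/3}/2}\le\frac{2nN}{K!}.
\end{equation}

\paragraph{Completion.} On $\mathcal G$, we turn the model rows into an $n\times N$ matrix $w$ whose column $j$ has histogram $h^j$. All choices follow a fixed rule.

\emph{Step 1.} For each $2\le k\le\ell$, column $j$ lacks between $0$ and $4\omega$ entries equal to $k$. It also lacks its entries greater than $\ell$, of which there are at most $3nN^{-10}$. The total over all columns is at most $N(4\ell\omega+3nN^{-10})\le R$. For each missing entry $k\ge2$ of column $j$, add a row with $k$ in column $j$, with $(b-k)_+$ ones, and with zeros elsewhere. Then add rows of $b$ ones and $N-b$ zeros until there are $n$ rows. Every column now has the correct number of each value $k\ge2$.

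\emph{Step 2.} The sum of all entries is $Nm+D$, where $D=\sum_{i,j}(V^j_i-b)_+\le R$. In $D$ distinct model rows, replace a one by a zero.

\emph{Step 3.} By \eqref{qp}, (a) and (b), the number of ones in column $j$ differs from $h^j_1$ by $O(R)$. These differences add up to zero, because the sum of all entries is now $Nm$. While some column $j$ has too many ones and some column $j'$ too few, take an unmodified model row with $(1,0)$ in columns $(j,j')$ and swap these two entries. Steps 2 and 3 use $O(NR)=O(nN^{-8})$ rows in all. This is less than $n_0\pi_{10}-\omega$, so a suitable row is always available.

Each column now has the correct number of ones, and hence of zeros. Every row of $w$ is tight.

\paragraph{The bags.} On $\mathcal G$, draw a uniform permutation $\sigma$ of the rows and put $x^j_i=w_{\sigma(i)j}$. On $\mathcal G^c$, obtain each $x^j$ from $V^j$ by its own independent uniform permutation. Then, independently for each $j$, choose $U^j$ uniformly among the $u$ with $W(u)=x^j$. This defines $B^*$.

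Given the $V^j$ and the model rows, $x^j$ is in both cases a uniform rearrangement of $V^j$. Since $V^j$ is exchangeable, $x^j$ has the law of $W(U)$. Thus $U^j$ is exactly uniform on $\mathcal U$.

\subsection{The bound on $\alpha(B^*)$}

Since $\sum_i(S_i-b)=0$, we have $\sum_i(S_i-b)^2=\sum_i\psi(S_i)$. On $\mathcal G$, tightness makes this equal to $\sum_{i,j}\varphi(x^j_i)$. It is always at most $(Nn)^2$. By \eqref{fail},
\[
\sum_i\V(S_i)\le nN\Big(\E\varphi(\xi)+\frac{2(Nn)^2}{K!}\Big).
\]
Moreover $\E\varphi(\xi)\ge2p_{b+1}\ge\frac12n^{-N-1}$. As $N\le\sqrt K$ and $n\le K^{100}$, we obtain
\[
\alpha(B^*)/\eps\le1+4N^2n^{N+3}/K!\le1+1/n.
\]

\subsection{Joint histograms of two columns}

Let $M=(M_{kk'})$ be a table of nonnegative integers with total $n$, row sums $h_k$ and column sums $h'_{k'}$. Define
\begin{equation}\label{ZA}
Z_{kk'}=\frac{M_{kk'}}{\sqrt{h_kh'_{k'}}},\qquad A_{kk'}=Z_{kk'}-\frac{\sqrt{h_kh'_{k'}}}n,
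\end{equation}
with $0/0=0$. The matrix $Z$ represents a conditional expectation in orthonormal bases. Its largest singular value is $1$, and $A$ is obtained by removing the corresponding rank-one term. In particular $\|Z\|_F^2=1+\|A\|_F^2$.

On $\mathcal G$, let $A^{jj'}$ be the matrix $A$ for the joint histogram of columns $j\neq j'$ of $w$. Define the symmetric matrix $A^*$ by $A^*_{kk'}=(\pi_{kk'}-q_kq_{k'})/\sqrt{q_kq_{k'}}$ for $k,k'\le\ell$, with zeros elsewhere.

\begin{lemma}\label{tables}
The eigenvalues of $A^*$ lie in $\big[-\frac1{N-1},\frac{C\ell^3}{N(N-1)}\big]$ for a constant $C$. On $\mathcal G$, for $j\ne j'$,
\[
\|A^{jj'}-A^*\|_F\le N^{-3},\qquad\|A^{jj'}\|_F\le N^{-9/10},
\]
and every nonzero cell $(k,k')$ of the joint histogram has $\max(h^j_k,h^{j'}_{k'})\ge\sqrt n$.
\end{lemma}

\begin{proof}
The vector $(\sqrt{q_k})_k$ is in the kernel of $A^*$. So a nonzero eigenvalue $\nu$ has an eigenvector $(g(k)\sqrt{q_k})_k$ with $\E g(Y_1)=0$ and $\E g(Y_1)^2=1$. Then
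\[
0\le\V\sum_jg(Y_j)=N+N(N-1)\nu .
\]
Up to an additive constant, $\sum_jg(Y_j)=\sum_{k=2}^\ell c_k\big(g(k)-kg(1)+(k-1)g(0)\big)$. These $c_k$ are independent, with $\V(c_k)\le\min(1,Nq_k)$. Since $q_0$ and $q_1$ are bounded below, the triangle inequality bounds the standard deviation of the sum by
\[
\Big(N\sum_{k\ge2}q_kg(k)^2\Big)^{1/2}+\Big(C\ell^3\sum_{k\le1}q_kg(k)^2\Big)^{1/2}\le(N+C\ell^3)^{1/2}.
\]
This proves the first claim.

Write $h=h^j$ and $h'=h^{j'}$, and let $M$ be the joint histogram. By (a) and \eqref{qp}, $h_k=nq_k(1+O(N^{-9}))$ for $k\le\ell$, and $\sum_{k>\ell}h_k\le3nN^{-10}$. The same holds for $h'$. So the rank-one terms in $A^{jj'}$ and $A^*$ differ by $O(N^{-5})$ in Frobenius norm. It remains to compare $Z_{kk'}$ with $\pi_{kk'}/\sqrt{q_kq_{k'}}$.

Suppose first that $k>\ell$; the case $k'>\ell$ is symmetric. The value $k$ occurs only in added rows, whose other entries are $0$ or $1$. So $M_{kk'}=0$ unless $k'\le1$, and then $Z_{kk'}^2\le h_k/h'_{k'}$. These squares add up to $O(N^{-10})$.

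If $k,k'\le\ell$, then $n\pi_{kk'}/\sqrt{h_kh'_{k'}}=\pi_{kk'}/\sqrt{q_kq_{k'}}+O(N^{-9})$, and we distinguish two cases.
\begin{itemize}
\item If $k,k'\ge2$, the completion does not change the cell. Thus $|M_{kk'}-n\pi_{kk'}|\le\omega+R\pi_{kk'}=O(N^{-9})\sqrt{h_kh'_{k'}}$.
\item If, say, $k'\le1$, recall that $O(nN^{-8})$ rows were added or modified. Both $M_{kk'}$ and $n\pi_{kk'}$ are $O(h_k)$, and $h'_{k'}\asymp n$. Thus $|M_{kk'}-n\pi_{kk'}|=O(\min(h_k,nN^{-8}))=O(N^{-4})\sqrt{h_kh'_{k'}}$.
\end{itemize}
Altogether $\|A^{jj'}-A^*\|_F=O(\ell N^{-4})\le N^{-3}$. The first claim gives $\|A^*\|_F\le\sqrt{\ell+1}/(N-1)$, and the second bound follows. Finally, a nonzero cell has $\min(k,k')\le\ell$, so one of its margins is at least $nN^{-10}/4\ge\sqrt n$.
\end{proof}

\subsection{A spectral lemma}

Let $(x,x')$ be uniform among the pairs of words of length $n$ with joint histogram $M$. Then $x$ is uniform on the set $\Omega$ of words with histogram $h$, and $x'$ is uniform on the analogous set $\Omega'$. Define $T:L^2(\Omega')\to L^2(\Omega)$ by $Tg'(x)=\E[g'(x')\mid x]$.

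For $I\subset\{1,\dots,n\}$, let $\mathcal J_I$ be the space of functions on $\Omega$ that depend only on $x_I$, and define $\mathcal J'_I$ likewise. These are exactly the functions invariant under the permutations that fix $I$ pointwise. Since $T$ commutes with permutations, $T\mathcal J'_I\subset\mathcal J_I$ and $T^*\mathcal J_I\subset\mathcal J'_I$. Call a function \emph{additive} if it has the form $\sum_ig_i(x_i)$. Then $T$ and $T^*$ preserve additivity, and hence also orthogonality to all additive functions.

Such operators are studied for fixed alphabets in \cite{bklm,abss}, and a related comparison appears in \cite{groth}. The separation of low and high degrees and the use of traces are ideas from this literature. Here the alphabet grows, some letters may occur only once, and we need a bound $o(1/N)$, which is smaller than the correlation of additive functions.

\begin{lemma}\label{spectral}
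Let $N$ be large, $n\ge N^{200}$ and $K=\lceil n^{1/100}\rceil$. Suppose that $M$ has at most $K$ rows and $K$ columns, that $\|A\|_F\le N^{-9/10}$, and that $\max(h_k,h'_{k'})\ge\sqrt n$ whenever $M_{kk'}>0$. If $g$ is orthogonal to all additive functions, then for every $g'$,
\[
|\E\,g(x)g'(x')|\le N^{-6/5}\|g\|_2\|g'\|_2 .
\]
\end{lemma}

\begin{proof}
Discard the empty rows and columns of $M$. Let $\rho^2$ be the largest eigenvalue of $TT^*$ on the orthogonal complement of the additive functions, and let $\mathcal V$ be its eigenspace within that complement. The space $\mathcal V$ is invariant under permutations. We may assume $\rho>0$, and we must prove $\rho\le N^{-6/5}$. Put $d=K^3<n$.

\medskip\noindent\emph{Case 1: $\mathcal V$ is orthogonal to $\mathcal J_I$ whenever $|I|=d$.}
Take a unit vector $g\in\mathcal V$ and put $g'=T^*g/\rho$. Then $\|g'\|_2=1$ and $\E g(x)g'(x')=\rho$. Define a vector indexed by all words by $\hat g(x)=g(x)\prod_i\sqrt{h_{x_i}/n}$ for $x\in\Omega$, and $\hat g(x)=0$ otherwise. Define $\hat g'$ likewise. Both have Euclidean norm at most $1$. Note that the product is constant on $\Omega$.

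For a real array $t=(t_{kk'})$, let $Z(t)_{kk'}=Z_{kk'}e^{\mathrm it_{kk'}}$. Averaging over independent uniform $t_{kk'}\in[0,2\pi]$ selects the pairs of words with joint histogram $M$:
\begin{equation}\label{fourier}
\E_t\big[e^{-\mathrm i\langle t,M\rangle}\,\hat g^\top Z(t)^{\otimes n}\hat g'\big]=P_M\,\rho .
\end{equation}
Here $P_M$ is the probability that $n$ independent draws from $M/n$ have histogram $M$. This is the most likely of at most $(n+1)^{K^2}$ histograms, so $P_M\ge(n+1)^{-K^2}$.

Take a singular value decomposition $Z(t)=\sum_as_a(t)\,y_a{y'_a}^{\top}$. We have $s_1(t)\le\|Z\|_{\rm op}=1$ and $s_2(t)^2\le\frac12\|Z\|_F^2\le\frac34$. If at most $d$ of the indices $a_1,\dots,a_n$ differ from $1$, the tensor $y_{a_1}\otimes\dots\otimes y_{a_n}$ is invariant under the permutations that fix those positions. The real and imaginary parts of its restriction to $\Omega$ then lie in some $\mathcal J_I$ with $|I|=d$, so it is orthogonal to $\hat g$. For all other indices, $\prod_is_{a_i}(t)\le(3/4)^{d/2}$. By the Cauchy--Schwarz and Bessel inequalities, $|\hat g^\top Z(t)^{\otimes n}\hat g'|\le(3/4)^{d/2}$. Now \eqref{fourier} gives
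\[
\rho\le(n+1)^{K^2}(3/4)^{K^3/2}\le1/n .
\]

\medskip\noindent\emph{Case 2: $\mathcal V$ is not orthogonal to some $\mathcal J_I$ with $|I|=d$.}
The orthogonal projection on $\mathcal V$ commutes with permutations, so $\mathcal V\cap\mathcal J_I\ne\{0\}$. Let $1=s_1\ge s_2\ge\cdots$ be the singular values of $Z$. For an integer $r\ge1$, put
\[
\zeta=\sum_{a\ge2}s_a^{2r}\le\|A\|_F^{2r},\qquad\Theta=\operatorname{tr}\big((TT^*)^r|_{\mathcal J_I}\big).
\]

We first bound $\Theta$ from below. On functions of one coordinate, $T$ is represented by $Z$. So there are centered orthonormal functions $g_a$, $a\ge2$, such that $g_a(x_i)$ is an eigenfunction of $TT^*$ with eigenvalue $s_a^2$. For $i\ne i'$ we have $\E g_a(x_i)g_{a'}(x_{i'})=-\mathbf 1_{a=a'}/(n-1)$. Since $d<n$, the functions $g_a(x_i)$ with $a\ge2$ and $i\in I$ are linearly independent. They are orthogonal to the constants, and $\mathcal V$ is orthogonal to both. Therefore
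\begin{equation}\label{trlow}
\Theta\ge1+d\zeta+\rho^{2r}.
\end{equation}

We next bound $\Theta$ from above. The pairs $(x_i,x'_i)$, $i\in I$, are drawn from $M$ without replacement. In the bases of normalized indicators of the values of $x_I$ and $x'_I$, the entries of $T:\mathcal J'_I\to\mathcal J_I$ are thus
\begin{equation}\label{entries}
\frac{\prod_{k,k'}(M_{kk'})_{d_{kk'}}}{\big(\prod_k(h_k)_{d_k}\prod_{k'}(h'_{k'})_{d'_{k'}}\big)^{1/2}}.
\end{equation}
Here $(d_{kk'})$ is the joint histogram of the two words of length $d$, its margins are $d_k$ and $d'_{k'}$, and $(h)_j$ is a falling factorial. For integers $0\le j\le\min(h,d)$,
\[
\log\frac{(h)_j}{h^j}\ge h\int_0^{j/h}\log(1-z)\,dz\ge-\frac{j^2}h\ge-j\min(1,d/h).
\]
Hence \eqref{entries} is at most the corresponding entry of $\tilde Z^{\otimes d}$, where
\[
\tilde Z_{kk'}=Z_{kk'}\exp\big(\min(1,d/h_-)\big),
\]
and $h_-\le h_+$ denote the two margins $h_k,h'_{k'}$ in increasing order. For a nonzero cell, $Z_{kk'}\le\sqrt{h_-/h_+}$ and $\exp(\min(1,d/h_-))-1\le2\sqrt{d/h_-}$. Since $h_+\ge\sqrt n$, we get
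\[
\|\tilde Z-Z\|_F\le\delta:=2K\sqrt d\,n^{-1/4}.
\]
The Schatten $2r$-norm is at most the Frobenius norm, and that of $Z$ is $(1+\zeta)^{1/2r}\ge1$. For a nonnegative matrix $Q$, the trace of $(QQ^\top)^r$ is increasing in the entries of $Q$. It follows that
\begin{equation}\label{trup}
\Theta\le\big(\operatorname{tr}(\tilde Z\tilde Z^\top)^r\big)^d\le(1+\zeta)^d(1+\delta)^{2rd}.
\end{equation}

Choose $r=\lceil\log n/(14\log N)\rceil$. Then $\zeta\le N^{-9r/5}\le n^{-1/8}$, while $d=O(n^{0.03})$ and $\delta=O(n^{-0.225})$. The term $d\zeta$ cancels between \eqref{trlow} and \eqref{trup}, which leaves
\[
\rho^{2r}=O(d^2\zeta^2+rd\delta)=O(n^{-0.19}).
\]
So $\rho^{2r}\le n^{-0.185}$. Finally, $n\ge N^{200}$ gives $2r\le(\frac17+\frac1{100})\log n/\log N$. As $0.185>\frac65(\frac17+\frac1{100})$, we conclude that $\rho\le N^{-6/5}$.
\end{proof}

\subsection{The bound on $\gamma(B^*)$}

For a centered function $g$ on $\mathcal U$, we must prove
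\begin{equation}\label{goal}
\E\Big(\sum_jg(U^j)\Big)^2\le(1+N^{-1/5})\,N\,\E g(U)^2 .
\end{equation}
Given all the $x^j$, the variables $g(U^j)-\E[g(U^j)\mid x^j]$ are independent and centered. It is therefore enough to treat functions $g$ of the count vector.

Let $\Omega_j$ be the set of words with histogram $h^j$, with the uniform measure. Decompose the restriction of $g$ to $\Omega_j$ as $a_j+g_j+g_j^\perp$. Here $a_j$ is constant, $g_j$ is additive and centered, and $g_j^\perp$ is orthogonal to the additive functions. Each $a_j$ is a function of $h^j$ alone, so the $a_j$ are independent and centered. Thus
\begin{equation}\label{types}
\E\Big(\sum_ja_j\Big)^2=\sum_j\E a_j^2 .
\end{equation}
Write $\E'$ for the expectation given the $V^j$ and the model rows. We claim that
\begin{equation}\label{cond}
\E'\Big(\sum_j(g_j+g_j^\perp)(x^j)\Big)^2\le(1+N^{-1/5})\sum_j\big(\|g_j\|_2^2+\|g_j^\perp\|_2^2\big).
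\end{equation}
Taking expectations and adding \eqref{types} will give \eqref{goal}.

On $\mathcal G^c$ the $x^j$ are conditionally independent, and \eqref{cond} is immediate. On $\mathcal G$, each pair $(x^j,x^{j'})$ is uniform among the pairs with its joint histogram. Since $T$ preserves additivity, $\E'g_j(x^j)g_{j'}^\perp(x^{j'})=0$ for all $j,j'$. Lemmas~\ref{tables} and~\ref{spectral} give
\[
\E'\Big(\sum_jg_j^\perp(x^j)\Big)^2\le(1+N\cdot N^{-6/5})\sum_j\|g_j^\perp\|_2^2 .
\]

For the additive parts, write $g_j(x)=\sum_ig_{ji}(x_i)$ with $\sum_kh^j_kg_{ji}(k)=0$. Subtracting $\frac1n\sum_ig_{ji}$ from each $g_{ji}$ does not change $g_j$ on $\Omega_j$, so we may also assume $\sum_ig_{ji}=0$. For an $n\times n$ array $H$ with zero row and column sums, $\E(\sum_iH_{i\sigma(i)})^2=\|H\|_F^2/(n-1)$ \cite{hoeffding51}. Apply this to $H_{it}=\sum_jg_{ji}(w_{tj})$, and to each of its summands. With $v_{ji}=\big(g_{ji}(k)(h^j_k)^{1/2}\big)_k$, we obtain $\|g_j\|_2^2=\frac1{n-1}\sum_i|v_{ji}|^2$ and
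\[
\E'\Big(\sum_jg_j(x^j)\Big)^2=\frac1{n-1}\sum_i\Big(\sum_j|v_{ji}|^2+\sum_{j\ne j'}v_{ji}^\top A^{jj'}v_{j'i}\Big).
\]
By Lemma~\ref{tables}, replacing every $A^{jj'}$ by $A^*$ changes the last sum by at most $N^{-2}\sum_j|v_{ji}|^2$. The resulting quadratic form has matrix $(J-I)\otimes A^*$, with $J-I$ of size $N$. Its eigenvalues are $(N-1)\nu$ and $-\nu$, where $\nu$ runs over the eigenvalues of $A^*$. All of them are at most $O(\ell^3/N)$. Hence
\[
\E'\Big(\sum_jg_j(x^j)\Big)^2\le\big(1+O(\ell^3/N)\big)\sum_j\|g_j\|_2^2 .
\]
This proves \eqref{cond}, and so the bound on $\gamma(B^*)$. The MSE bound in Theorem~\ref{main} follows from item 1 of Theorem~\ref{lower}. \qed

\section{Proofs of Proposition \ref{fixed} and Corollary \ref{smooth}}

\begin{proof}[Proof of Proposition \ref{fixed}]
Here constants depend on $N$. Draw one bootstrap count vector $V$, with histogram $h$. Since $m=n$, we have $h_0=\sum_{k\ge2}(k-1)h_k$. Form disjoint groups of $N$ entries of $V$ as follows.
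\begin{enumerate}
\item Group each entry $k>N$ with $N-1$ zeros.
\item For $2\le k\le N$, put $t=\lfloor N/k\rfloor$. As long as $t$ entries equal to $k$ remain, group them with $t(k-1)$ zeros and $N-tk$ ones.
\item Group each remaining zero with $N-1$ ones.
\item Split the remaining ones into groups of $N$, as far as possible.
\end{enumerate}
There are enough zeros for the first two steps, and $\sum_{k>N}(k-N)h_k+O(1)$ zeros remain after them. Since $N-tk\le k-1$, and $N-tk=0$ for $k=N$, the number of ones needed in steps 2 and 3 is at most
\begin{equation}\label{ones}
\sum_{k=2}^{N-1}(k-1)h_k+(N-1)\sum_{k>N}(k-N)h_k+O(1).
\end{equation}
We have $\E h_k/n\to\bar p_k:=1/(e\,k!)$ and $\E h_k/n\le1/k!$. Moreover
\[
\sum_{k>N}(k-N)\bar p_k\le\bar p_N\sum_{i\ge1}\frac i{(N+1)^i}=\bar p_N\frac{N+1}{N^2}<\bar p_N .
\]
So the mean of \eqref{ones}, divided by $n$, tends to a limit smaller than $\sum_{k\ge2}(k-1)\bar p_k=\bar p_1$. By McDiarmid's inequality there are enough ones, except with exponentially small probability. In that exceptional case, form no groups.

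Obtain the $j$-th count vector by rotating the entries of every group by $j$ places, leaving ungrouped entries in place. Apply one uniform permutation to all $N$ vectors, and order each bag at random. Each bag is then an exact bootstrap sample. When the grouping succeeds, each grouped observation has a tight row of counts. There are $O(1)$ other observations, and their counts are at most $N$. Therefore
\[
\sum_i\V(S_i)=\E\sum_i\psi(S_i)=nN\E\varphi(\xi)+O(1),
\]
that is, $\alpha(B)=\eps+O(1/n)$. By dominated convergence, $\eps(n,n,N)\to\eps_N$. The limit of $\min_B\Delta(B)/F$ follows from items 1 and 2 of Theorem~\ref{lower}, with $\gamma\le1$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{smooth}]
Write $\Delta_N=\min_B\Delta(B)$. Any $N\ge N_1$ is a sum of integers $N'$ in $[N_1,2N_1)$. Using independent optimal couplings on blocks of these sizes gives the excess $\sum(N'/N)^2\Delta_{N'}$. Hence
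\begin{equation}\label{blocks}
\Delta_N\le\max_{N_1\le N'<2N_1}\Delta_{N'}\qquad(N\ge N_1).
\end{equation}
Suppose that $N(N+1)!/n\to\infty$, and take $N_1=\min(N,\lceil\log n\rceil)$. Then $N_1\to\infty$, and $n\,\eps(n,n,N_1)\to0$ by \eqref{epsasym}. Theorem~\ref{main} and \eqref{blocks} give
\[
n^2\Delta_N=O\big(n\,\eps(n,n,N_1)+1/N_1\big)\to0 .
\]
If instead $N(N+1)!/n\to0$, then $n\eps\to\infty$. Theorem~\ref{lower} gives $n\sqrt{\Delta_N}\ge n\sqrt{\eps F_1}-n\sqrt{F_2}\to\infty$.
\end{proof}

\section{Proof of Theorem \ref{var}}

By \cite[Theorem 3.1 and Proposition 3.2]{mdsb},
\[
G=\frac{(n-1)^2}{n^2}\MSE(\hat v)+\frac{\mu_2^2}{n^2},\qquad\MSE(\hat v)=\frac{\mu_4}n-\frac{n-3}{n(n-1)}\mu_2^2 .
\]
It follows that
\begin{equation}\label{gain}
G-\MSE(\hat v)=\frac{3\mu_2^2-2\mu_4}{n^2}+O(n^{-3}).
\end{equation}
Put $a=\eps(\mu_4-\mu_2^2)/m$. Note that $\eps\le1/N$, by Theorem~\ref{lower} applied to independent bags.

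\medskip\noindent\emph{Upper bound.} Given $L$, the variable $\hat v(L_U)$ is a U-statistic with kernel $(x-x')^2/2$ in $m$ independent draws from the empirical distribution. Let $\bar X$ be the empirical mean and $\hat\mu_k$ the empirical central moments. The Hoeffding components of the kernel are $((x-\bar X)^2-\hat\mu_2)/2$ and $-(x-\bar X)(x'-\bar X)$. Hence
\[
F_1=\frac{\E(\hat\mu_4-\hat\mu_2^2)}m=\frac{\mu_4-\mu_2^2}m+O(n^{-2}),\qquad F_2=\frac{2\,\E\hat\mu_2^2}{m(m-1)}=O(n^{-2}).
\]
Theorems~\ref{lower} and~\ref{main} give $\sqrt{\Delta(B^*)}\le\sqrt a+O(1/(n\sqrt N))$.

\medskip\noindent\emph{Lower bound.} For any $N$ and any coupling, $\tilde v=\sum_it_iX_i^2-\sum_{i\ne i'}t_{ii'}X_iX_{i'}$, where the coefficients depend only on $B$ and
\[
t_i=\frac{S_i}{Nm}-\frac1N\sum_j\frac{W_i(U^j)(W_i(U^j)-1)}{m(m-1)} .
\]
The variables $X_i^2-\mu_2$ are orthogonal to each other, to the constants, and to all products of two distinct observations. So
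\[
\Delta(B)=\E(\tilde v-\E_B\tilde v)^2\ge(\mu_4-\mu_2^2)\sum_i\V(t_i).
\]
The second term of $t_i$ has standard deviation $O(n^{-2})$, since $\E\xi^4$ is bounded. For the first term,
\[
\sum_i\V\Big(\frac{S_i}{Nm}\Big)=\Big(1-\frac1n\Big)\frac{\alpha(B)}m\ge\Big(1-\frac1n\Big)\frac\eps m .
\]
The triangle inequality now gives, uniformly in $N$ and $B$,
\begin{equation}\label{varlow}
\sqrt{\Delta(B)}\ge\sqrt a-O(n^{-3/2}).
\end{equation}

Thus both $\min_B\Delta(B)$ and $\Delta(B^*)$ equal $a+O(N^{-1/2}(a+n^{-2}))$. Adding \eqref{gain} proves the theorem. \qed

\section{Proof of Theorem \ref{threshold}}

Item 3 follows from \eqref{gain} and $\Delta(B)\ge0$. Assume $\kappa>\frac32$. Let $N_+$ be the least integer satisfying the inequality in item 1, and $N_-$ the greatest integer satisfying the one in item 2. By Stirling's formula, both are $(1+o(1))\log n/\log\log n$. By \eqref{epsasym} and the monotonicity of $\eps$,
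\[
(\kappa-1)\,n\eps\le\frac{2\kappa-3}{1+\eta}+o(1)\quad(N\ge N_+),
\]
\[
(\kappa-1)\,n\eps\ge\frac{2\kappa-3}{1-\eta}-o(1)\quad(N\le N_-),
\]
uniformly in $N$. The first inequality and Theorem~\ref{var} prove item 1 for $N_+\le N<2N_+$, and \eqref{blocks} extends it to all $N\ge N_+$. The second inequality and \eqref{varlow} give
\[
n^2\Delta(B)\ge\frac{2\kappa-3}{1-\eta}\,\mu_2^2-o(1)
\]
for every coupling of $N\le N_-$ bags. Together with \eqref{gain}, this proves item 2. \qed

\section{Algorithm Complexity}

We count arithmetic operations and random draws at unit cost. Drawing the count vectors, the model rows and the final permutations costs $O(nN)$. Checking $\mathcal G$ costs $O(nN^2)$, as does listing, for each pair of columns, the rows available in Step 3. With these lists, the completion also costs $O(nN^2)$. So $B^*$ is sampled in $O(nN^2)$ operations, after which the estimator is evaluated $N$ times. In Algorithm 1, $N=O(\log n)$ and each evaluation costs $O(n)$, for a total of $O(n\log^2n)$.

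\end{document}
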